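# ONE BIT OF INITIAL RANDOMNESS CAN BE WORTH NEARLY $n$ ROUNDS OF PARALLEL SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A parallel sampler fills several positions per round, drawing each independently from its exact conditional distribution. For Markov chains, a policy with a fixed first batch is known to lose accuracy that later randomness cannot recover, but one extra round repairs the loss. We show that for general targets on $n$ positions the loss can persist for nearly $n$ rounds. We construct a strictly positive binary target that a random first batch samples in two rounds with total variation error $\delta$. Every policy whose first batch has entropy at most $cn$ has error at least $1-\delta$ after $cn/\log^2 n$ rounds, however it adapts and however much randomness it uses later. A single bit can also be decisive. On a second binary target, one bit of first-batch entropy gives exponentially small forward KL divergence in three rounds, while a fixed first batch leaves error close to $1/2$ for $cn/\log^2 n$ rounds. We determine the whole entropy–accuracy frontier of this family, and it is essentially the same at every budget in that range. Over a large alphabet, an explicit target makes the gap linear, with two rounds and one coin flip in total.

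**Keywords:** parallel sampling, randomized scheduling, round complexity, first-set entropy, random codes.

## 1 INTRODUCTION

A masked diffusion model writes a sequence in rounds. A policy names some empty positions, and their values are drawn independently from single-site conditionals. The policy controls the schedule but never chooses a value.

Anonymous (2026) showed that it matters *when* the schedule becomes random. On a symmetric binary Markov chain, at suitably matched lengths and budgets, fixing the first batch increases the optimal KL error by a factor of order $\log n$, even if later batches are freely randomized. That paper also shows that one more deterministic round outweighs this loss, and notes that its separation gives no unbounded saving in rounds. Can initial randomness always be exchanged for a few additional rounds?

One might expect so. A policy could reveal one fixed position and then run its preferred randomized schedule. On a binary alphabet, this conditions the target on just one bit. We show that this strategy can fail, and that every alternative can fail with it until the sampler is almost fully sequential.

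**How many rounds can initial randomness save?** Nearly all of them. Theorem 1 gives a binary target that takes two rounds with a random first batch. It takes $\Omega(n/\log^2 n)$ rounds if that batch is fixed, or even if its entropy is a small constant times $n$. Since $n$ deterministic rounds sample any target exactly, the gap is optimal up to the logarithmic factor.

**How little initial randomness can make the difference?** One bit. For every $J\ge2$, Theorem 2 gives a binary target on which $J$ equally likely first batches achieve exponentially small error in three rounds. With less first-batch entropy, the optimal error is essentially the error of imitating a fair $J$-sided die with that entropy. Nearly linearly many extra rounds do not improve it.

**Can the initial coin be the only coin?** Over a large alphabet, yes. In Theorem 3, a coin flip between two fixed two-round schedules succeeds, and every policy with a fixed first batch needs $\Omega(n)$ rounds.

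*Table 1: The three separations, with $J=2$ in the last two rows. All lower bounds allow adaptivity and unlimited randomness after round one.*

| | Alphabet | Random first batch | Fixed first batch |
|---|---|---|---|
| Theorem 1 | binary | 2 rounds, TV $\le\delta$ | TV $\ge1-\delta$ for $cn/\log^2n$ rounds |
| Theorem 2 | binary | 3 rounds, one initial bit, KL $\le e^{-cn}$ | TV $\ge\frac12-\delta$ for $cn/\log^2n$ rounds |
| Theorem 3 | size $e^{O(n\log n)}$ | 2 rounds, one bit in total, KL $\le e^{-cn}$ | TV $\ge\frac12-\delta$ for $cn$ rounds |

The binary results combine two ideas. First, a rare component of the target raises the initial marginals just enough that the scheduler can select any word of a large codebook by its choice of batch. One revealed zero eliminates this component and removes that ability. Second, without that ability the codebook is hard for *every* policy. We prove this by bounding the probability of a single output event, so averaging over hidden schedules cannot help.

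Section 3 states the results. Sections 4 and 5 present the binary constructions, and Section 6 presents the explicit one. The appendices contain the proofs.

## 2 RELATED WORK

For deterministic policies, forward KL equals accumulated conditional total correlation (Ben-Hamu et al., 2025). Wen et al. (2026) use this identity to obtain deterministic depth $\Theta(n)$ for permutations and $\Theta(n/\log n)$ for a binary codebook mixture. We also use permutations and codebooks as sources of hardness. Their identity does not control mixtures of policies, so our binary converse needs a different argument.

Li et al. (2026) separate randomized from deterministic adaptive policies in accuracy at every fixed depth of at least two. Their schedules use a first batch whose values identify one component of a hidden mixture, and our upper bounds use this mechanism. Wu (2026) separates the two classes in rounds on the balanced slice: $\log_2\log n+O(1)$ against $\Theta(\log^2n)$. Wu's randomized converse bounds the probability of a valid output, and ours likewise bounds the probability of one event. Both papers compare randomized with deterministic policies. We compare two *randomized* classes that differ only in their first round. These classes were introduced by Anonymous (2026), and we know of no earlier unbounded round separation between them.

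Huang (2026) studies the amount and timing of shared randomness in permutation sampling when the product kernels are arbitrary. In that model, postponing random choices can save entropy. Samplers with rejection achieve sublinear depth for every target (Anari et al., 2024; 2025), but they do not commit every draw.

Two further ideas are borrowed. Hiding the location of a sharp decoding threshold appears in the unknown-target lower bounds of Chen et al. (2026). Here the threshold is a latent variable of one known target. Our uniform codebook estimates are a form of soft covering with high probability (Han & Verdú, 1993; Cuff, 2016).

## 3 SETUP AND MAIN RESULTS

We use the interface of Anonymous (2026). The target $P$ is a known, strictly positive law on $\Sigma^n$. Given revealed values $x_A$, a policy selects a nonempty batch $B\subseteq[n]\setminus A$. Each $X_j$ with $j\in B$ is drawn independently from $P(X_j\mid X_A=x_A)$ and is never revised. The policy may use the full history and an independent random tape. It must finish within $R$ rounds on every path. Its output law, averaged over the tape, is $Q_\sigma$.

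The first batch $B_0$ is called the *first set*. Let $\mathcal E_R(h)$ be the class of $R$-round policies with $H(B_0)\le h$, and put

$$e_P(R,h)=\inf_{\sigma\in\mathcal E_R(h)}\mathrm{TV}(P,Q_\sigma).$$

Logarithms are natural. The class $\mathcal E_R(0)$ contains every deterministic adaptive policy and every randomized continuation of a fixed first set.

### 3.1 Two rounds against nearly $n$

**Theorem 1 (The round cost of deferral).** *For every $\delta\in(0,1)$ there is $c>0$ such that, for all large $n$, some strictly positive law $P$ on $\{0,1\}^n$ satisfies*

$$e_P(2,\infty)\le\delta,\qquad e_P(R,h)\ge1-\delta\quad\text{whenever } R\le \frac{cn}{\log^2n}\text{ and }h\le cn.$$

Every first set has entropy at most $n\log2$, so the entropy requirement has the largest possible order.

### 3.2 The first-set entropy frontier

Let $\mathrm{Unif}_J$ be the uniform law on $[J]$. Minimizing over probability vectors $v$ on $[J]$, define

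$$\Delta_J(h)=\min\{\mathrm{TV}(v,\mathrm{Unif}_J):H(v)\le h\}.$$

Thus $\Delta_J(0)=1-1/J$, and $\Delta_J(h)=0$ exactly when $h\ge\log J$.

**Theorem 2 (A frontier that extra rounds do not move).** *Fix $J\ge2$ and $\delta\in(0,1)$. There is $c>0$ such that, for all large $n$ divisible by $4J$, some strictly positive law $P$ on $\{0,1\}^n$ has both of the following properties.*

1. *Some $\sigma\in\mathcal E_3(\log J)$ has $D_{\mathrm{KL}}(P\|Q_\sigma)\le e^{-cn}$.*
2. *For every $h\ge0$ and $3\le R\le cn/\log^2n$,*
$$\Delta_J(h)-\delta\le e_P(R,h)\le\Delta_J(h)+e^{-cn}.$$

### 3.3 A linear gap from a single coin

The policy in Theorem 2 also randomizes its second round, as the class $\mathcal E_3(h)$ permits. A larger alphabet makes this unnecessary.

**Theorem 3 (Linear separation).** *Let $J,m\ge2$ and $n=Jm$. There is a strictly positive target on an alphabet of size at most $m^{3(m+1)}$ such that, for all $R\ge2$ and $h\ge0$,*

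$$\Delta_J(h)-\frac1m-Je^{-(m/R-1)/2}\le e_P(R,h)\le\Delta_J(h)+3m^{-2m}.$$

*The upper bound is achieved by choosing among $J$ fixed two-round schedules. The uniform choice has forward KL $O_J(m^{-m})$.*

## 4 THE VALUE OF INITIAL RANDOMNESS

### 4.1 Achieving two rounds

Fix $0<\varepsilon\le1/4$ and a large block length $m$. Put

$$K=\lfloor\varepsilon m/100\rfloor,\qquad p=\frac{\varepsilon}{1-\varepsilon},\qquad \nu=\mathrm{Ber}(\varepsilon)^{\otimes m}.$$

For $S\subseteq[m]$, let $\nu_S$ have independent $\mathrm{Ber}(2\varepsilon)$ bits on $S$ and zeros elsewhere. The average of $\nu_S$ over a uniformly random $S$ is $\nu$.

For each *level* $\ell\in\{K+1,\dots,2K\}$, draw $2^\ell$ independent uniform subsets of $[m]$. Index all these sets by *codewords* $\theta$, writing $S_\theta$ for the set. A codeword at level $\ell$ has prior $\mu_\theta=2^{-\ell}/K$. Fix a codebook satisfying Lemma 7 below, and define

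$$G_*=\sum_\theta\mu_\theta\nu_{S_\theta},\qquad G=\varepsilon\nu+(1-\varepsilon)G_*. \tag{1}$$

For Theorem 1, take $m=n$ and add a point mass at the all-ones string:

$$P=p\,\delta_{\mathbf 1}+(1-p)G. \tag{2}$$

The marginals of $G$ are exponentially close to $\varepsilon$. Since $p+(1-p)\varepsilon=2\varepsilon$, the point mass doubles them.

The sampler privately draws $\theta\sim\mu$ and takes $S_\theta$ as its first set. The oracle fills this set with essentially $\mathrm{Ber}(2\varepsilon)$ bits, as $\nu_{S_\theta}$ prescribes. With high probability these bits identify $\theta$, and the second round writes zeros elsewhere. The output law is close to $G_*$, which carries weight $1-2\varepsilon$ in $P$.

### 4.2 The randomized lower bound

Once a zero has been revealed, the oracle for $P$ becomes the oracle for $G$. Under $G$, evidence for the true codeword accumulates steadily, but it barely affects the marginals until it overcomes the small prior. The time at which this happens depends on the level, so it is spread over $\Theta(m)$ reveals. The sampler must end a round close to that time. Otherwise the rest of the batch, drawn from outdated marginals, eliminates the emerging codeword.

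To make this precise, we track the weights and the potential

$$w_\theta(y_A)=\mu_\theta\frac{\nu_{S_\theta}(y_A)}{\nu(y_A)},\qquad \Phi(y_A)=\sum_{\theta:\,w_\theta>m^{-6}}w_\theta^{\,1-1/\log m}. \tag{3}$$

If $\Phi\le\gamma$ at the start of a round, every draw in that round satisfies

$$\mathbb E\,\Phi_{\rm new}\le(1-\kappa)\Phi+O(1/m),$$

where $\gamma$ and $\kappa$ have order $1/\log m$. A whole round therefore adds only $O(\log m/m)$ in expectation, *regardless of its size*. A typical sample of $G_*$ has $\Phi>1$. Hence $R$ rounds produce such a sample with probability $O(R\log^2m/m)$.

The first round needs separate treatment. A small first set leaves $\Phi=0$. A large first set is filled at too high a density, and the output exposes this unless the set is hidden among exponentially many alternatives. Appendix B gives the details.

## 5 THE TIMING OF SCHEDULING RANDOMNESS

### 5.1 A lower bound from the side of the first set

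For Theorem 2, split $n=4Jm$ positions into $J$ *sides*. Side $k$ has four blocks of size $m$: three *control blocks* $C_k,Z_k^0,Z_k^1$ and a *payload* $W_k$. Independently draw a type $T\sim\mathrm{Unif}_J$ and flags $F,F'\sim\mathrm{Ber}(p)$. Given these latent variables, the blocks are independent with the laws in Table 2.

*Table 2: The target for Theorem 2, before it is made strictly positive.*

| Block | Conditional law |
|---|---|
| $C_T$ and $Z_T^{F}$ | independent $\mathrm{Ber}(p)$ bits |
| $Z_T^{1-F}$ | every bit equals $F'$ |
| $W_T$ | $\nu$ |
| control blocks of a side $k\ne T$ | every bit equals $F$ |
| $W_k$ for $k\ne T$ | all ones if $F=1$, and $G$ if $F=0$ |

Every first set meets some side $k$, and it probably reveals a zero there. This excludes the event $\{T\ne k,\ F=1\}$, which is the only source of raised marginals on $W_k$. The policy can then no longer produce a typical codebook sample on $W_k$ in few rounds. Almost every output of a type other than $k$ requires one. Each first set therefore serves essentially one type.

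### 5.2 The entropy–accuracy tradeoff

Conversely, the first set $C_t$ serves type $t$. Its values are almost always nonconstant, which establishes $T=t$ and says nothing about $F$. The marginals on the other payloads stay raised, so round two can select their codewords. The same round selects the value $f$ of the flag by drawing $Z_t^f$. Round three completes the sample.

If $v_k$ is the probability that the first set serves side $k$, the best error is thus about $\mathrm{TV}(v,\mathrm{Unif}_J)$. Since $H(v)\le H(B_0)$, this gives the frontier $\Delta_J$. Appendix C proves both directions.

### 5.3 Later deadlines

The deadline for randomizing can be placed in any round.

**Corollary 4.** *Fix $d\ge1$ and $\delta\in(0,1)$. There is $c>0$ such that, for all large $n$, some strictly positive law on $\{0,1\}^n$ has the following property. A $(d+1)$-round policy that first uses its tape in round $d$ has TV error at most $\delta$. Every policy that ignores its tape through round $d$ and uses at most $cn/\log^2n$ rounds has error at least $1-\delta$.*

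*Proof.* Append $d-1$ independent fair bits to the target of Theorem 1. For the upper bound, reveal them one at a time and then run the two-round policy.

For the lower bound, draw the appended bits in advance. They are uniform under both laws, so the TV error is the average of the errors conditional on them. Batches are nonempty, so the policy touches the original positions by round $d$. Given the appended bits, the first such batch is fixed. The induced policy lies in $\mathcal E_R(0)$, and Theorem 1 applies. □

## 6 AN EXPLICIT FINITE SEPARATION

For Theorem 3, let $q=m^3$. A symbol consists of a *label* in $[q]$ and a multiset of $m$ elements of $[q]$. Let $\omega$ be the law of the multiset of $m$ independent uniform labels.

Partition the positions into blocks $U_1,\dots,U_J$ of size $m$. Draw $T\sim\mathrm{Unif}_J$, and draw all $n$ labels independently and uniformly. Positions in $U_T$ receive independent multisets from $\omega$. Every other position receives the multiset of the labels on $U_T$.

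Revealing $U_t$ and then everything else produces type $t$. If a position outside $U_t$ is revealed in round one, however, an output of type $t$ must place a permutation of that position's multiset on $U_t$. Independent draws then collide unless the batches are small. Appendix D completes the argument.

For example, take $J=2$ and $n=2000$. A fair coin and two rounds give TV error at most $3\cdot10^{-6000}$. Every policy with a fixed first set and 100 rounds has error above $0.47$.

## 7 DISCUSSION

Initial scheduling randomness cannot in general be bought with a modest number of extra rounds. Delaying it by one round can turn a two-round problem into an almost sequential one. The first-set entropy needed to prevent this can be one bit or linear in $n$.

Our targets are designed for the purpose, and the binary ones use nonexplicit codebooks of exponential size. They are necessarily non-Markov, because bisection samples a Markov chain exactly in $O(\log n)$ deterministic rounds (Bansal et al., 2026). The results concern exact conditionals and irrevocable draws, and we make no claim about trained models.

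Two questions remain open. We do not know whether the factor $\log^2n$ can be removed for binary targets. We also do not know the cost of deferral for binary targets that can be sampled in two rounds with one coin in total.

## REPRODUCIBILITY STATEMENT

Appendices A–D give complete proofs. No result depends on a computer experiment.

## AI USE STATEMENT

This manuscript, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REFERENCES

N. Anari, R. Gao, and A. Rubinstein. Parallel sampling via counting. arXiv:2408.09442, 2024.

N. Anari, C. Baronio, CJ Chen, A. Haqi, F. Koehler, A. Li, and T.-D. Vuong. Parallel sampling via autospeculation. arXiv:2511.07869, 2025.

Anonymous. Why initial randomness matters in parallel Markov sampling. Submission to ICLR 2027, 2026.

V. Bansal, C. Cho, S. Kumar, S. Sanghavi, and P. Sarkar. Walk fast but be careful: Understanding parallel sampling in masked diffusion. arXiv:2606.22976, 2026.

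H. Ben-Hamu, I. Gat, D. Severo, N. Nolte, and B. Karrer. Accelerated sampling from masked diffusion models via entropy bounded unmasking. arXiv:2505.24857, 2025.

S. Chen, K. Cong, and J. Li. Optimal inference schedules for masked diffusion models. *COLT*, PMLR 336:1279–1311, 2026.

P. Cuff. Soft covering with high probability. *IEEE ISIT*, 2016.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39(3):752–772, 1993.

H. Huang. Shared randomness and parallel rounds in permutation sampling. arXiv:2611.01028, 2026.

D. Li, B. Jin, and X. Wei. Randomization beyond deterministic adaptivity in parallel sampling. arXiv:2610.03335, 2026.

C. Wen, W. Liang, J. Lu, and Z. Lin. Serial depth of adaptive parallel sampling: Lower bounds and schedules for masked diffusion models. arXiv:2608.25505, 2026.

T. Wu. KL before and after mixing: A round-complexity separation in parallel sampling. arXiv:2610.13924, 2026.

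## A PROOF ROADMAP AND CONVENTIONS

Appendix B constructs the codebook, proves the randomized converse, and deduces Theorem 1. Appendix C applies the same converse to each side and proves Theorem 2. Appendix D proves Theorem 3 without using the codebook.

Inequalities between measures are pointwise. Our intermediate targets may have zeros. For these, the oracle returns the uniform law at histories of target probability zero, and the round cap applies to all value sequences. Every policy satisfies

$$Q_\sigma(x)\ge P(x)^n, \tag{4}$$

because each of the $n$ conditionals along the path to $x$ is at least $P(x)$.

**Lemma 5 (Removing zeros).** *Let $P^\lambda=(1-\lambda)P+\lambda\,\mathrm{Unif}(\Sigma^n)$, with output laws $Q^\lambda_\sigma$. As $\lambda\downarrow0$, we have $Q_\sigma^\lambda\to Q_\sigma$ uniformly over policies. For each policy,*
$$\limsup_{\lambda\downarrow0}D_{\mathrm{KL}}(P^\lambda\|Q^\lambda_\sigma)\le D_{\mathrm{KL}}(P\|Q_\sigma).$$

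*Proof.* The conditionals of $P^\lambda$ converge to those of $P$ at histories of positive $P$-probability. At all other histories they are uniform. Every policy is a mixture over the same finite set of decision trees, so convergence is uniform.

By (4), each KL summand with $P(x)>0$ converges. Each remaining summand is at most $nP^\lambda(x)\log(1/P^\lambda(x))$, which tends to zero. □

**Lemma 6 (From types to error bounds).** *Let $P=J^{-1}\sum_tP_t$, and let $v$ be a probability vector on $[J]$.*

*(a) Let $0<\beta\le1/3$. Suppose policies for $P$ have output laws $Q_t\ge(1-\beta)P_t'$, where $0\le P_t'\le P_t$ has mass at least $1-\beta$. Then*

$$\mathrm{TV}\Big(P,\sum_tv_tQ_t\Big)\le\mathrm{TV}(v,\mathrm{Unif}_J)+2\beta,\qquad D_{\mathrm{KL}}\Big(P\,\Big\|\,\frac1J\sum_tQ_t\Big)\le5n\beta\log\frac{|\Sigma|^n}{\beta}.$$

*(b) Suppose disjoint events $E_t$ satisfy $P(E_t)\ge1/J-a$ and $Q(E_t)\le v_t+b$, with $a,b\ge0$. Then*
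$$\mathrm{TV}(P,Q)\ge\mathrm{TV}(v,\mathrm{Unif}_J)-J(a+b).$$

*Proof.* (a) Both $P$ and $\sum_tv_tQ_t$ dominate $(1-\beta)\sum_t\min\{v_t,1/J\}P'_t$. This measure has mass at least $1-\mathrm{TV}(v,\mathrm{Unif}_J)-2\beta$, which gives the TV bound.

For KL, put $Q=J^{-1}\sum_tQ_t$, $P'=J^{-1}\sum_tP'_t$ and $P''=P-P'$. The log-sum inequality gives

$$D_{\mathrm{KL}}(P\|Q)\le\sum_xP'\log\frac{P'}{(1-\beta)Q}+\sum_xP''\log\frac{P''}{\beta Q}.$$

The first sum is at most $-2\log(1-\beta)\le3\beta$. The measure $P''$ has mass at most $\beta$, and $Q\ge(P'')^n$ by (4). By Jensen's inequality, the second sum is at most $\beta\log(1/\beta)+n\beta\log(|\Sigma|^n/\beta)$. Adding the two bounds proves the claim.

(b) Use $\mathrm{TV}(P,Q)\ge\sum_t(P(E_t)-Q(E_t))_+$ and $\sum_t(1/J-v_t)_+=\mathrm{TV}(v,\mathrm{Unif}_J)$. □

## B THE CODEBOOK AND THE RANDOMIZED CONVERSE

Throughout, $\varepsilon\in(0,1/4]$ is fixed and $m$ is sufficiently large in terms of $\varepsilon$. Put

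$$\eta=m^{-6},\qquad \zeta=e^{-\varepsilon m/1000},\qquad g_j(y_A)=G(Y_j=1\mid Y_A=y_A).$$

Let $s_{\theta j}=1$ if $j\in S_\theta$, and $s_{\theta j}=-1$ otherwise. The weights in (3) factor as

$$w_\theta(y_A)=\mu_\theta\prod_{j\in A}\varphi(s_{\theta j},y_j),\qquad \varphi(s,y)=1+s\,\frac{y-\varepsilon}{1-\varepsilon}\in[0,2].$$

Call $\theta$ *light* at $y_A$ if $w_\theta\le\eta$, and *heavy* otherwise. Since $\mu_\theta\le2^{-K}$,

$$\text{all codewords are light when }|A|\le K/2. \tag{5}$$

The output event used in the converse is

$$\mathcal T=\{y\in\{0,1\}^m:G_*(y)>3\nu(y)\}=\Big\{y:\sum_\theta w_\theta(y)>3\Big\}.$$

### B.1 Estimates uniform over all histories

**Lemma 7 (A regular codebook).** *There is a codebook with $m/3\le|S_\theta|\le2m/3$ for all $\theta$ and with the following properties.*

*(i) For every partial assignment $y_A$,*
$$\sum_{\theta\text{ light}}w_\theta\le2,\qquad \sum_{\theta:\,\eta/2<w_\theta\le\eta}w_\theta\le\frac2K,\qquad \Big|\sum_{\theta\text{ light}}w_\theta s_{\theta j}\Big|\le m^{-2}\quad(j\notin A).$$

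*(ii) For every $j$, $|G(Y_j=1)-\varepsilon|\le\varepsilon\zeta$.*

*(iii) $\nu(\mathcal T)\le\zeta$ and $G_*(\mathcal T)\ge1-\zeta$.*

*(iv) Call $(\theta,y)$ decodable if $g_j(y_{S_\theta})\le\zeta$ for all $j\notin S_\theta$. If $\theta\sim\mu$ and $Y\sim\nu_{S_\theta}$, then $(\theta,Y)$ is decodable with probability at least $1-\zeta$.*

*Proof.* We show that each property holds with probability $1-o(1)$. There are $N\le2^{2K+1}\le2e^{0.014\varepsilon m}$ codewords. By Hoeffding's inequality, the size condition fails with probability at most $2Ne^{-m/18}$.

(i) Fix $y_A$. Each sum has independent terms of absolute value at most $\eta$. Its variance is at most $\eta\sum_\theta\mathbb Ew_\theta=\eta$. The first sum has mean at most one. The third has mean zero, because $s_{\theta j}$ is independent of $w_\theta$.

For the second sum, let $\Lambda=\prod_{j\in A}\varphi(s_j,y_j)$ with independent uniform signs, so that $\mathbb E\Lambda=1$. The mean of the sum is

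$$\frac1K\,\mathbb E\Big[\Lambda\sum_{\ell=K+1}^{2K}\mathbf 1\{\eta/2<2^{-\ell}\Lambda/K\le\eta\}\Big]\le\frac1K,$$

since at most one level contributes for each value of $\Lambda$.

By Bernstein's inequality, each sum deviates from its mean by more than $m^{-2}$ with probability at most $2\exp(-m^{-4}/(4\eta))=2e^{-m^2/4}$. There are at most $(m+2)3^m$ sums, so a union bound applies.

(ii) We have $G(Y_j=1)=\varepsilon\big(1+(1-\varepsilon)\sum_\theta\mu_\theta s_{\theta j}\big)$. The sum has mean zero and variance at most $2^{-K}$. By Chebyshev's inequality and a union bound, all $m$ sums have absolute value at most $2^{-K/4}\le\zeta$, except with probability $m2^{-K/2}$.

(iii) The size condition gives $\nu(\operatorname{supp}G_*)\le N(1-\varepsilon)^{m/3}\le\zeta/3$. Now use $\mathcal T\subseteq\operatorname{supp}G_*$ and $G_*(\mathcal T^c)\le3\nu(\operatorname{supp}G_*)$.

(iv) Fix $\theta$ and write $S=S_\theta$. Given $Y_S$, the posterior odds against component $\theta$ of $G$ are

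$$O=\frac{\varepsilon\nu(Y_S)+(1-\varepsilon)\sum_{\theta'\ne\theta}\mu_{\theta'}\nu_{S_{\theta'}}(Y_S)}{(1-\varepsilon)\mu_\theta\nu_S(Y_S)}.$$

Given $S$ and $Y$, the numerator has mean at most $\nu(Y_S)$ over the other sets. The affinity of $\mathrm{Ber}(\varepsilon)$ and $\mathrm{Ber}(2\varepsilon)$ is

$$\sqrt2\,\varepsilon+\sqrt{(1-\varepsilon)(1-2\varepsilon)}\le1-(3/2-\sqrt2)\varepsilon\le1-0.08\varepsilon.$$

Each site belongs to $S$ independently with probability $1/2$. Jensen's inequality therefore gives

$$\mathbb E\sqrt O\le\big((1-\varepsilon)\mu_\theta\big)^{-1/2}(1-0.04\varepsilon)^m\le\sqrt{2K}\,2^Ke^{-0.04\varepsilon m}\le e^{-0.03\varepsilon m}.$$

Average over $\theta\sim\mu$. By Markov's inequality, with probability $1-o(1)$ the codebook satisfies $\mathbb E[\sqrt O\mid\text{codebook}]\le e^{-0.02\varepsilon m}$. For such a codebook, $\Pr(O>\zeta)\le\zeta^{-1/2}e^{-0.02\varepsilon m}\le\zeta$. Component $\theta$ vanishes off $S$, so $g_j(Y_S)\le O$ for $j\notin S$. □

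### B.2 Few rounds rarely produce a codeword

**Lemma 8.** *Consider any randomized adaptive process that starts from an assignment on at most $K/2$ sites and completes $Y\in\{0,1\}^m$ in at most $R$ batches. Suppose that, given the past, the bits of each batch are independent. Suppose also that each has mean between $\varepsilon$ and $g_j(y_A)$, where $y_A$ is the assignment before the batch. Then*

$$\Pr(Y\in\mathcal T)\le C_\varepsilon\,\frac{R\log^2m}{m}.$$

*Proof.* Put
$$a=\frac1{\log m}\le\frac1{10},\qquad\alpha=1-a,\qquad\gamma=\frac{\varepsilon a}{24},\qquad\kappa=\frac{\varepsilon a}{6}.$$
The potential (3) is $\Phi=\sum_{\theta\text{ heavy}}w_\theta^\alpha$. By (5), it starts at zero.

*Step 1: a small potential forces nearly unbiased draws.* From (1),

$$\frac{g_j(y_A)}{\varepsilon}-1=\frac{(1-\varepsilon)\sum_\theta w_\theta s_{\theta j}}{\varepsilon+(1-\varepsilon)\sum_\theta w_\theta}.$$

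Suppose $\Phi\le\gamma$ at the start of a batch. Then every heavy weight is at most one, so the heavy weights sum to at most $\Phi$. By Lemma 7(i), every bit in the batch has mean $\pi=\varepsilon(1+\xi)$ with

$$|\xi|\le\frac{m^{-2}+\gamma}{\varepsilon}\le\frac a{12}. \tag{6}$$

*Step 2: such a draw contracts every fractional weight.* Write $(1-\pi)/(1-\varepsilon)=1+\xi'$, so that $|\xi'|\le|\xi|$. The inequality $(1+z)^\alpha\le1+\alpha z$ gives

$$\mathbb E\,\varphi(s,Y_j)^\alpha\le\pi(1+s)^\alpha+1-\pi-\alpha s\varepsilon(1+\xi').$$

For $s=-1$, the right side is at most $1-\varepsilon a+2\varepsilon|\xi|$. For $s=1$, it is at most $1+\varepsilon(2^\alpha-1-\alpha)+2\varepsilon|\xi|$. Moreover,

$$2^\alpha-1-\alpha\le-(2\log2-1)a+(a\log2)^2\le-a/3.$$

With (6), both cases give $\mathbb E\,\varphi(s,Y_j)^\alpha\le1-\kappa$.

*Step 3: a whole batch adds little potential.* Expose the bits of the batch one at a time. Their means were fixed when the batch began, so (6) holds for all of them, even if $\Phi$ exceeds $\gamma$ midway.

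Since $\varphi\le2$, a codeword that is heavy after a draw had weight above $\eta/2$ before it. Lemma 7(i) holds at every intermediate assignment. Hence each draw satisfies

$$\mathbb E[\Phi_{\rm new}\mid\text{past}]\le(1-\kappa)\Phi+\sum_{\eta/2<w_\theta\le\eta}w_\theta^\alpha\le(1-\kappa)\Phi+\iota,\qquad \iota=\Big(\frac2\eta\Big)^{a}\frac2K\le\frac{4e^6}{K}.$$

Let $\Phi_i$ be the potential after $i$ batches. Summing the geometric series gives, for any batch size,

$$\mathbb E[\Phi_{i+1}\mid\text{first $i$ batches}]\le\Phi_i+\iota/\kappa\qquad\text{on }\{\Phi_i\le\gamma\}.$$

*Step 4: stopping.* Pad the process with empty batches so that it has exactly $R$. Let $\tau$ be the first $i$ with $\Phi_i>\gamma$, or $R$ if there is none. Then $\mathbb E\Phi_\tau\le R\iota/\kappa$.

If $Y\in\mathcal T$, the heavy weights at $Y$ sum to more than one, by Lemma 7(i). Thus $\Phi_R>1$, and so $\Phi_\tau>\gamma$. Markov's inequality gives

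$$\Pr(Y\in\mathcal T)\le\frac{R\iota}{\kappa\gamma}\le\frac{576\,e^6R\log^2m}{\varepsilon^2K}.\qquad\square$$

### B.3 Accounting for the first set

**Proposition 9.** *Let $P$ be a law on $\{0,1\}^n$, and let $W\subseteq V\subseteq[n]$ with $|W|=m$. Assume the following.*

- *$P$ is a finite mixture of laws, each of one of two kinds. Either it is all ones on $V$, or it makes $X_W$ independent of the other sites with law $\nu$ or $G$.*
- *$P(X_j=1)\le3\varepsilon$ for $j\in V$, and $P(X_j=1)\ge1.4\varepsilon$ for $j\in W$.*

*Then every $\sigma\in\mathcal E_R(h)$ admits a set $\mathcal T_\sigma\subseteq\mathcal T$ with $G(\mathcal T_\sigma)\ge1-2\varepsilon$ and*

$$\Pr_\sigma\big(B_0\cap V\ne\varnothing,\ X\in\operatorname{supp}P,\ X_W\in\mathcal T_\sigma\big)\le4\varepsilon+C'_\varepsilon\,\frac{R\log^2m+h}{m}. \tag{7}$$

*Proof.* Put $k_0=\lfloor K/2\rfloor$ and $b=0.04\varepsilon^2k_0$, so $b=\Theta_\varepsilon(m)$. Call a set $B$ *frequent* if $\Pr(B_0=B)\ge e^{-b}$, and *large* if $|B\cap W|>k_0$. There are at most $e^b$ frequent sets. Markov's inequality, applied to the surprisal of $B_0$, shows that $B_0$ is infrequent with probability at most $h/b$.

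For each large frequent $B$, fix $A_B\subseteq B\cap W$ of size $k_0$. Define

$$\mathcal T_\sigma=\Big\{y\in\mathcal T:\ \sum_{j\in A_B}y_j\le1.2\varepsilon k_0\text{ for every large frequent }B\Big\}.$$

By (5) and Lemma 7(i), the marginal of $G$ on $A_B$ is at most twice that of $\nu$. By Hoeffding's inequality, each constraint fails with $G$-probability at most $2e^{-2b}$. Therefore

$$G(\mathcal T_\sigma)\ge(1-\varepsilon)(1-\zeta)-2e^{-b}\ge1-2\varepsilon.$$

If $B_0=B$ is large and frequent, the bits on $A_B$ are independent with means at least $1.4\varepsilon$. They satisfy their constraint with probability at most $e^{-2b}$.

It remains to consider first sets that meet $V$ and are not large. The first site of $B_0\cap V$ receives a one with probability at most $3\varepsilon$. If it receives a zero, every component that is all ones on $V$ is excluded. At each later history of positive target probability, the oracle's mean at $j\in W$ is then a convex combination of $\varepsilon$ and $g_j(x_{A\cap W})$.

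At histories of target probability zero, replace the means on $W$ by $\varepsilon$. This does not change the probability of any execution ending in $\operatorname{supp}P$. Conditional on the tape and the first round, Lemma 8 now applies to the draws on $W$. In total, the probability in (7) is at most

$$\frac hb+e^{-2b}+3\varepsilon+C_\varepsilon\frac{R\log^2m}{m}.\qquad\square$$

### B.4 Proof of Theorem 1

Take $\varepsilon=\delta/10$, $m=n$, and the target (2). It is strictly positive because it contains $\nu$. By Lemma 7(ii), its marginals lie within $\varepsilon\zeta$ of $2\varepsilon$.

*Upper bound.* Draw $\theta\sim\mu$, reveal $S_\theta$, and then reveal the rest. Let $G'\le G_*$ be the part of $G_*$ contributed by decodable pairs $(\theta,y)$ for which $y_{S_\theta}$ is not all ones. Its mass is at least $1-\zeta-2^{-n/3}$.

Fix such a pair. Each first-round value has probability at least $1-\zeta$ times its probability under $\nu_{S_\theta}$. After that round the point mass is excluded, so each remaining bit is zero with probability at least $1-\zeta$. Thus $Q_\sigma\ge(1-n\zeta)G'$. Also $P\ge(1-p)(1-\varepsilon)G'=(1-2\varepsilon)G'$. Hence $\mathrm{TV}(P,Q_\sigma)\le2\varepsilon+o(1)\le\delta$.

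*Lower bound.* Apply Proposition 9 with $V=W=[n]$, which every first set meets. We have $P(\mathcal T_\sigma)\ge(1-p)(1-2\varepsilon)\ge1-4\varepsilon$. If $R\le cn/\log^2n$ and $h\le cn$, then $Q_\sigma(\mathcal T_\sigma)\le4\varepsilon+2C'_\varepsilon c$. Choosing $c=\varepsilon/C'_\varepsilon$ gives error at least $1-10\varepsilon=1-\delta$. □

## C THE FIRST-SET ENTROPY FRONTIER

We prove Theorem 2. Take $\varepsilon=\delta/(16J^2)$, let $P$ be the law in Table 2, and put $P_t=P(\cdot\mid T=t)$.

Under each $P_t$, every control bit has mean $p$. Bits of $W_t$ have mean $\varepsilon$. Bits of $W_k$ with $k\ne t$ have mean within $\varepsilon\zeta$ of $2\varepsilon$.

### C.1 The three-round policy

The policy $\sigma_t$ privately draws $f\sim\mathrm{Ber}(p)$. If $f=0$, it also draws independent components $\Theta_k$ of $G$ for all $k\ne t$. Each $\Theta_k$ is the background $\nu$ with probability $\varepsilon$, and is the codeword $\theta$ with probability $(1-\varepsilon)\mu_\theta$. The three batches are:

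1. the block $C_t$;
2. the block $Z_t^f$, the first site of $Z_t^{1-f}$, and the copy of $S_{\Theta_k}$ in $W_k$ for every selected codeword;
3. all remaining sites.

The private variables have the same law as the corresponding latent variables of $P_t$. Call an outcome $(f,\Theta,x)$ of that latent model *good* if $x$ is nonconstant on both $C_t$ and $Z_t^f$, and each selected codeword is decodable with its payload. An outcome fails to be good with probability at most $4(1-\varepsilon)^m+J\zeta$.

Fix a good outcome. We compare the probability of $x$ given $(f,\Theta)$ under the sampler and under the latent model.

*Round one* is exact. A nonconstant $C_t$ implies $T=t$, and under $P_t$ this block is independent of the rest. The oracle is now that of $P_t$.

*Round two* draws control bits with mean $p$, as the latent model does. It draws payload bits with mean within $\varepsilon\zeta$ of the required $2\varepsilon$. A nonconstant $Z_t^f$ implies $F=f$, and the extra control site reveals $F'$. The blocks are now conditionally independent.

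*Round three* is exact on all blocks except the payloads with law $G$. A background payload is untouched, so its means are within $\varepsilon\zeta$ of the required $\varepsilon$. In a codeword payload, each remaining bit is zero with probability at least $1-\zeta$.

Each of the $n$ draws therefore loses at most a factor $1-\zeta$. Let $P'_t$ be the part of $P_t$ contributed by good outcomes. Lemma 6(a) applies with

$$\beta=(n+J)\zeta+4(1-\varepsilon)^m=e^{-\Omega(n)}.$$

Running $\sigma_t$ with probability $v_t$ gives first-set entropy $H(v)$. The uniform vector gives the KL claim. A minimizer in the definition of $\Delta_J(h)$ gives the upper bound on $e_P(R,h)$.

### C.2 The matching converse

Assume $h\le\log J$, since otherwise $\Delta_J(h)=0$. Fix $\sigma\in\mathcal E_R(h)$. Let $v_k$ be the probability that the smallest position of $B_0$ lies in side $k$. Then $H(v)\le h$.

For each $k$, Proposition 9 applies with $V$ equal to side $k$ and $W=W_k$. The mixture condition holds in each of three cases:

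- Given $T\ne k$ and $F=1$, the side is all ones.
- Given $T\ne k$ and $F=0$, the payload is independent of the other sites and has law $G$.
- Given $T=k$, the payload is independent of the other sites and has law $\nu$.

The marginal condition also holds. Control bits have mean $p\le3\varepsilon$, and payload bits have mean within $\varepsilon\zeta$ of $(2-1/J)\varepsilon$.

Let $\mathcal T_{\sigma,k}$ be the resulting sets, and let $b_*$ be the right side of (7). Define

$$E_t=\{x\in\operatorname{supp}P:\ x_{W_t}\notin\mathcal T,\ \ x_{W_k}\in\mathcal T_{\sigma,k}\text{ for all }k\ne t\}.$$

These events are disjoint, and

$$P(E_t)\ge\frac1J(1-p)(1-\zeta)(1-2\varepsilon)^{J-1}\ge\frac1J-3\varepsilon.$$

Suppose an execution outputs a string in $E_t$. Either the smallest position of its first set lies in side $t$, or the event in (7) occurs for some side $k\ne t$. Hence $Q_\sigma(E_t)\le v_t+Jb_*$. Lemma 6(b) gives

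$$\mathrm{TV}(P,Q_\sigma)\ge\Delta_J(h)-7J^2\varepsilon-J^2C'_\varepsilon\,\frac{R\log^2m+\log J}{m}.$$

For small $c$, large $n$ and $R\le cn/\log^2n$, the right side is at least $\Delta_J(h)-\delta/2$. Lemma 5 makes the target strictly positive and preserves all the stated bounds, after decreasing $c$ if necessary. □

## D THE EXPLICIT TARGET

We prove Theorem 3 for the law of Section 6. Its alphabet has at most $q^{m+1}=m^{3(m+1)}$ symbols. Put $P_t=P(\cdot\mid T=t)$.

### D.1 Two rounds

Under every type, each site has marginal $\mathrm{Unif}([q])\otimes\omega$. The first set $U_t$ is therefore drawn exactly as under $P_t$. Its multisets are all equal with probability at most

$$\max_S\omega(S)\le m!/q^m\le m^{-2m}.$$

If they are not all equal, then $T=t$ is certain. The remaining sites are conditionally independent, each with a uniform label and a determined multiset, so round two is exact. Lemma 6(a) applies with $\beta=m^{-2m}$. It gives TV error at most $\Delta_J(h)+2m^{-2m}$, and KL $O_J(m^{-m})$ for uniform weights.

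### D.2 Collisions after the wrong first set

Let $E_t$ consist of the strings in $\operatorname{supp}P$ that satisfy three conditions:

- The labels on $U_t$ are distinct.
- Every site outside $U_t$ carries the multiset of these labels.
- The multisets on $U_t$ are not all equal.

The events $E_t$ are disjoint, and $P(E_t)\ge J^{-1}\big(1-\frac1{2m}-m^{-2m}\big)$.

Fix a tape whose first set contains a site $j\notin U_t$. Condition on the symbol drawn at $j$, and let $S$ be its multiset. If $S$ has a repeated element, then $E_t$ is impossible. Otherwise, call a history *alive* if it has positive target probability and the labels revealed on $U_t$ are distinct elements of $S$.

Consider a round that starts alive with $u\ge1$ unrevealed sites in $U_t$. Each label drawn on $U_t$ equals any given unused element of $S$ with probability at most $1/u$. In round one this holds because labels are uniform on $[q]$. In later rounds, the label is uniform on the $u$ unused elements given $T=t$, and uniform on $[q]$ given $T\ne t$.

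A batch containing $b$ sites of $U_t$ thus stays alive with probability at most

$$\frac{u(u-1)\cdots(u-b+1)}{u^b}\le\exp\Big(-\frac{b(b-1)}{2m}\Big).$$

Let $b_i$ be the number of sites of $U_t$ in batch $i$. It follows that

$$\mathbf 1\{\text{alive after round }r\}\,\exp\Big(\sum_{i\le r}\frac{b_i(b_i-1)}{2m}\Big)$$

is a supermartingale starting at one. On every path $\sum_ib_i=m$, so Cauchy–Schwarz gives $\sum_ib_i(b_i-1)\ge m^2/R-m$. An output in $E_t$ must stay alive throughout. Its probability for this tape is therefore at most $e^{-(m/R-1)/2}$.

Let $v_t$ be the probability that the smallest position of $B_0$ lies in $U_t$. Then $H(v)\le h$ and $Q_\sigma(E_t)\le v_t+e^{-(m/R-1)/2}$. Lemma 6(b) yields

$$\mathrm{TV}(P,Q_\sigma)\ge\Delta_J(h)-\frac1{2m}-m^{-2m}-Je^{-(m/R-1)/2}.$$

Since $\frac1{2m}+m^{-2m}<\frac1m$, both TV bounds have positive slack that does not depend on $R$ or $h$. Lemma 5 now gives a strictly positive target satisfying Theorem 3. □
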